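\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\shortedge}{\operatorname{short}}
\newcommand{\longedge}{\operatorname{long}}
\newcommand{\dist}{\operatorname{dist}}

\title{Limits of Black-Box Reweighting and of the Subtour LP for $\beta$-TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\beta$-TSP, each side of a triangle is at most $\beta$ times the sum of the other two, where $1/2<\beta<1$. Liu, Spalding-Jamieson, and Zheng recently improved its approximation ratio by reweighting the edges and calling a $3/2$-approximation for metric TSP and a $4/5$-approximation for Max-TSP. We determine exactly what this method can achieve when the subroutines are black boxes, the output is one of their tours, and the submitted metrics respect the symmetries of the instance. For $\beta\le19/20$ their ratio is optimal, even with unlimited time and any number of calls. For $\beta\le3/5$ this holds without the symmetry assumption. For $\beta>19/20$ their ratio can be improved, and the optimum is
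\[
  \frac32-\frac{4(1-\beta)^2}{3-2\beta}.
\]
We also bound the integrality gap of the subtour LP from below. For every $\beta$, its excess over $1$ is more than a quarter of the excess of their ratio, and as $\beta\to1$ the gap is at least $4/3-O(\sqrt{1-\beta})$.
\end{abstract}

\section{Introduction}

How well the traveling salesman problem (TSP) can be approximated depends on what is known about the edge lengths. For metric lengths, Christofides' algorithm has ratio $3/2$~\cite{Chr22}. That analysis is tight~\cite{CN78}, although other algorithms do slightly better~\cite{KKO21}. For the maximization problem Max-TSP, with arbitrary nonnegative weights, there is a $4/5$-approximation~\cite{DMPR17}. We study how much these two results can give, as subroutines, under a stronger triangle inequality.

Fix $1/2<\beta<1$. A $\beta$-TSP instance is a complete graph on a set $V$ of $n\ge3$ vertices, with positive symmetric lengths such that
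\begin{equation}\label{eq:beta}
  \ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})\qquad\text{for all distinct }u,v,w.
\end{equation}
We denote the length of a tour $T$ by $\ell(T)$ and the minimum tour length by $\OPT$.

The problem is due to B\"ockenhauer et al.~\cite{BHK00}, one of whose algorithms subtracts a constant from every edge and then calls a metric TSP algorithm. Liu, Spalding-Jamieson, and Zheng~\cite{LSZ26} subtract an amount that depends on the endpoints, obtain a second tour from Max-TSP, and keep the shorter tour. They prove the ratio
\[
  U(\beta)=
  \begin{cases}
    \dfrac{4-3\beta}{5(1-\beta)},&\beta\le\dfrac35,\\[8pt]
    \dfrac{8(1-\beta)^2+3\beta}{2\left(5(1-\beta)^2+\beta\right)},&\beta\ge\dfrac35,
  \end{cases}
\]
and NP-hardness below $1+5(2\beta-1)/2634$. At $\beta=2/3$ these bounds are about $1.18$ and $1.0006$. Their two reweightings are very simple, so one might expect a more careful choice to close some of this distance.

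To study all such choices at once, fix $\alpha\in[1,3/2]$ and $\rho\in[0,1]$. A \emph{reweighting algorithm} may make any finite number of calls of two kinds.
\begin{itemize}
\item It submits a metric $\ell'$ on $V$ (zero distances are allowed) and receives a tour whose $\ell'$-length is at most $\alpha$ times the minimum.
\item It submits edge weights $w\ge0$ and receives a tour whose $w$-weight is at least $\rho$ times the maximum.
\end{itemize}
It must output one of the tours it receives. It may be adaptive and randomized, and its running time is unlimited. Its \emph{ratio} is the supremum of $\ell(T)/\OPT$ over all instances and all valid answers to its calls.

A metric $\ell'$ is \emph{invariant} if it is preserved by every permutation of $V$ that preserves $\ell$. An algorithm is \emph{invariant} if it submits only invariant metrics; its weights $w$ are unrestricted. Every deterministic rule that computes $\ell'$ from $\ell$ without using the names of the vertices gives an invariant metric. Examples are truncations, powers, and the shifts of~\cite{BHK00,LSZ26}.

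The model excludes algorithms that use the inner workings of a subroutine or modify its output. Local search, which approximates $(1,2)$-TSP within $11/10+\varepsilon$~\cite{Zho26}, is one example. Lower bounds of another kind, on the size of approximate linear and semidefinite formulations of metric and graphic TSP, appear in~\cite{EF26}.

\subsection{Our results}

Our main theorem gives the exact power of invariant reweighting. The bound of~\cite{LSZ26} is optimal on nine tenths of the range of $\beta$, and a third regime begins at $19/20$.

\begin{theorem}\label{thm:main}
Let $\alpha=3/2$ and $\rho=4/5$. The smallest ratio of an invariant reweighting algorithm for $\beta$-TSP is exactly
\[
  F(\beta)=
  \begin{cases}
    U(\beta),&\dfrac12<\beta\le\dfrac{19}{20},\\[8pt]
    \dfrac32-\dfrac{4(1-\beta)^2}{3-2\beta},&\dfrac{19}{20}\le\beta<1.
  \end{cases}
\]
It is attained in polynomial time with one call of each kind. For $\beta>19/20$ we have $F(\beta)<U(\beta)$.
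\end{theorem}

The new upper bound comes from a sharp inequality, Theorem~\ref{thm:service}. It is noted in~\cite{LSZ26} that adding service times to a metric produces a $\beta$-TSP instance. Conversely, for $\beta\ge13/14$ we determine the fraction of $\OPT$ that can always be written as service time.

A slightly weaker lower bound needs no invariance.

\begin{theorem}\label{thm:arbitrary}
Let $\alpha=3/2$ and $\rho=4/5$. Every reweighting algorithm has ratio at least
\[
  \min\left\{\frac{4-3\beta}{5(1-\beta)},\ \beta+\frac12\right\}.
\]
This equals $U(\beta)$ for $\beta\le3/5$.
\end{theorem}

For the algorithm of~\cite{LSZ26} itself, the bad metric tour can come from Christofides' algorithm. Here we allow that algorithm to use any minimum spanning tree, any minimum matching of the odd-degree vertices, and any Euler tour, and to keep any one visit of each vertex.

\begin{theorem}\label{thm:actual}
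Over these choices and all $4/5$-approximate answers of the Max-TSP subroutine, the algorithm of~\cite{LSZ26} has worst-case ratio at least $F(\beta)$. For $\beta\le19/20$ its worst-case ratio is therefore exactly $U(\beta)$.
\end{theorem}

We make no such claim for a fixed shortcutting rule, such as keeping first visits, or for the particular Max-TSP algorithm of~\cite{DMPR17}.

Our last result applies to every analysis that compares a tour with the value of the subtour LP, whatever algorithm produced the tour. Let $\Gamma(\beta)$ be the integrality gap of this LP on $\beta$-TSP instances. Rescaling the known $10/9$ example for $(1,2)$-TSP~\cite{QSWZ15} gives $\Gamma(\beta)\ge1+(2\beta-1)/9$. We know of no better earlier bound stated for $\beta$-TSP.

\begin{theorem}\label{thm:lp}
For every integer $j\ge1$,
\[
  \Gamma(\beta)\ge1+(2\beta-1)\,\frac{1+\beta+\dots+\beta^{j-1}}{3j+6}.
\]
\end{theorem}

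\begin{corollary}\label{cor:lp}
For every $1/2<\beta<1$,
\[
  \Gamma(\beta)>1+\frac{2\beta-1}{8},\qquad
  \Gamma(\beta)>1+\frac{U(\beta)-1}{4},\qquad
  \Gamma(\beta)\ge\frac43-\frac23\left(\sqrt{1-\beta}+1-\beta\right).
\]
\end{corollary}

Table~\ref{tab:values} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
$\beta$ & $3/5$ & $2/3$ & $4/5$ & $9/10$\\
\hline
Upper bound of~\cite{LSZ26} & 1.1000 & 1.1818 & 1.3600 & 1.4632\\
Invariant reweighting (exact) & 1.1000 & 1.1818 & 1.3600 & 1.4632\\
Any reweighting (lower bound) & 1.1000 & 1.1667 & 1.3000 & 1.4000\\
Subtour LP gap (lower bound) & 1.0267 & 1.0469 & 1.0984 & 1.1562\\
NP-hardness of~\cite{LSZ26} & 1.0004 & 1.0006 & 1.0011 & 1.0015\\
\hline
\end{tabular}
\caption{The bounds at four values of $\beta$, rounded.}
\label{tab:values}
\end{table}

\section{Two Bad Tours}\label{sec:lower}

We build instances on which both subroutines can give poor answers. One parameter $m$, the average edge length of an optimal tour, trades one answer against the other. For the rest of the paper, put
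\[
  \gamma=1-\beta,\qquad L=\frac{\beta}{1-\beta},\qquad \kappa=\frac{3+L}{4},
\]
and
\[
  A(m)=\alpha-\frac{2(\alpha-1)\gamma}{m},\qquad
  B(m)=\rho+\frac{(1-\rho)L}{m},\qquad
  F_{\alpha,\rho}(\beta)=\max_{1\le m\le\kappa}\min\{A(m),B(m)\}.
\]
The function $A$ is nondecreasing and $B$ is nonincreasing. Constants in $O(\cdot)$ may depend on $\beta$ in this section, except where $\beta\to1$.

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1,3/2]$ and $\rho\in[0,1]$. Every invariant reweighting algorithm has ratio at least $F_{\alpha,\rho}(\beta)$. Every reweighting algorithm has ratio at least $\min\{A(1),B(1)\}$.
\end{theorem}

\subsection{The instances}

Fix $\Lambda\in[1,L]$. In a \emph{two-level instance}, $V$ is split into two \emph{halves} of equal size, and each half is split into \emph{clusters}.
\begin{itemize}
\item Edges inside a cluster have length $1$ or $2\beta$, and the unit edges contain a Hamiltonian path of the cluster.
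\item Edges between different clusters of one half have length $\Lambda$. We call them \emph{cross} edges.
\item Edges between the halves have length $L$. We call them \emph{far} edges.
\end{itemize}

\begin{observation}\label{obs:instance}
A two-level instance satisfies~\eqref{eq:beta}. If it has $k$ clusters, then $\OPT=(n-k)+(k-2)\Lambda+2L$.
\end{observation}

\begin{proof}
Since $2\beta\le L$, all lengths lie in $[1,L]$. A triangle inside a cluster has its lengths in $[1,2\beta]$ and satisfies~\eqref{eq:beta}. Any other triangle has two far edges or two cross edges, of length $s$, and a third edge of length $s'$. The inequality $s\le\beta(s+s')$ is equivalent to $s\le Ls'$, which holds. The inequality $s'\le2\beta s$ holds because $s'\le L$ in the far case and $s'\in\{1,2\beta,\Lambda\}$ in the cross case.

Every tour has at least $k$ edges between clusters, and at least two of them are far. This gives the lower bound on $\OPT$. Concatenating the unit paths, one half after the other, attains it.
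\end{proof}

We will twice need to round a random modification of a tour.

\begin{observation}\label{obs:round}
Consider finitely many finite lists of options. Each option has a nonnegative cost and a gain in $[0,M]$, and each list contains an empty option with zero cost and gain. Suppose a random choice of one option per list has expected total cost at most $C$ and expected total gain at least $H$. Then some choice has total cost at most $C$ and total gain at least $H-M$.
\end{observation}

\begin{proof}
Maximize the expected gain over one probability vector per list, subject to expected cost at most $C$. With $r$ lists, this linear program has $r+1$ constraints besides nonnegativity. An optimal vertex thus has at most $r+1$ positive variables, so it is fractional on at most one list. Choose the empty option on that list.
\end{proof}

\subsection{The answers of the subroutines}

No choice of weights protects against a bad Max-TSP answer.

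\begin{lemma}\label{lem:max}
On a two-level instance, for any weights $w\ge0$, there is a tour $T$ with at least $\rho$ times the maximum weight and
\[
  \ell(T)\ge\rho\OPT+(1-\rho)Ln-2L.
\]
\end{lemma}

\begin{proof}
Let $T^*$ have maximum weight. The halves have equal size, so $T^*$ has equally many edges inside each half. Pair these edges, one from each half. The $2$-opt move on a pair $\{e,e'\}$ replaces it by two far edges and keeps all other edges of the tour. Any set of these moves can therefore be performed one after another.

A move loses weight at most $w(e)+w(e')$, which we take as its cost. It increases the length by $2L-\ell(e)-\ell(e')\in[0,2L]$, which we take as its gain. The costs sum to at most $w(T^*)$ and the gains sum to $Ln-\ell(T^*)$. Choose each move with probability $1-\rho$ and apply Observation~\ref{obs:round}. The resulting tour has $w(T)\ge\rho w(T^*)$ and
\[
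  \ell(T)\ge\ell(T^*)+(1-\rho)\bigl(Ln-\ell(T^*)\bigr)-2L.
\]
Finally, $\ell(T^*)\ge\OPT$.
\end{proof}

For metric calls we use the \emph{square instance}. Each half has $t\ge8$ clusters. Each cluster is a square, with four sides of length $1$ and two diagonals of length $2\beta$. Thus $n=8t$ and $\OPT=mn+O(1)$, where $m=(3+\Lambda)/4$.

\begin{lemma}\label{lem:invariant}
On the square instance, for any invariant metric $\ell'$, there is a tour $T$ that is $\alpha$-approximate for $\ell'$ and has $\ell(T)\ge A(m)\OPT-O(1)$.
\end{lemma}

\begin{proof}
We may rotate each square separately, permute the squares of a half, and exchange the halves. So $\ell'$ takes one value on each of the four kinds of edges: $p$ on sides, $q$ on diagonals, $c$ on cross edges, and $f$ on far edges. Put $e=\min\{c,f\}$. The triangle inequality gives
\begin{equation}\label{eq:half}
  p\ge q/2\qquad\text{and}\qquad e\ge q/2.
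\end{equation}

A \emph{pattern} is a partition of a square into paths, where single vertices count as paths. A pattern with $a$ sides, $b$ diagonals, and $k=4-a-b\ge1$ paths has \emph{price} $ap+bq+ke$ and \emph{size} $a+2\beta b+\Lambda k$. Every size is at least $3+\Lambda$. Let $\mu$ be the smallest price.

A tour induces a pattern on each square. Its number of edges between squares equals the total number of paths, and at least two of those edges are far. Hence every tour has $\ell'$-length at least
\begin{equation}\label{eq:price}
  2t\mu+2(f-e).
\end{equation}

Conversely, choose a pattern for each square, making the same choices in both halves. If $f\le c$, link the paths into a tour that alternates between the halves. If $c<f$, order the paths of each half so that consecutive paths come from different squares. This is possible because a half has at least $t\ge8$ paths and a square has at most four. Then link each half by cross edges and join the halves by two far edges. In both cases, the $\ell'$-length of the tour is the total price plus $2(f-e)$, and its $\ell$-length is at least the total size.

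Let $X$ be the pattern with one path, consisting of a diagonal, a side, and the other diagonal. Let $Y$ be the pattern consisting of the two diagonals. Their prices are $p+2q+e$ and $2q+2e$. We claim that one of the pairs $(X,Y)$ and $(Y,Y)$ has total price at most $3\mu$.

Consider a pattern of price $\mu$. Its price is a sum of four terms, each at least $q/2$ by~\eqref{eq:half}. If it has one path, then it uses a side, so $\mu\ge p+e+q$ and
\[
  3\mu\ge3p+3q+3e\ge p+4q+3e.
\]
The right side is the price of $(X,Y)$. If it has at least two paths, then $\mu\ge2e+q$ and
\[
  3\mu\ge6e+3q\ge4e+4q.
\]
The right side is the price of $(Y,Y)$. This proves the claim. Both pairs have total size at least $1+8\beta+3\Lambda$.

Let $u=\lfloor(\alpha-1)t\rfloor\le t/2$. In each half, use the pair from the claim on $u$ pairs of squares, and use a cheapest pattern on the other squares. The resulting tour has
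\[
  \ell'(T)\le2(t+u)\mu+2(f-e),
\]
which is at most $\alpha$ times~\eqref{eq:price}. Its true length satisfies
\[
\begin{aligned}
  \ell(T)&\ge2(t-2u)(3+\Lambda)+2u(1+8\beta+3\Lambda)\\
  &=2t(3+\Lambda)+2u(3+\Lambda-8\gamma)\\
  &\ge\bigl(\alpha m-2(\alpha-1)\gamma\bigr)n-O(1).
\end{aligned}
\]
The last expression is $A(m)\OPT-O(1)$.
\end{proof}

Against arbitrary metrics we use the \emph{path instance}. Each half is a single cluster whose unit edges form exactly a Hamiltonian path. Here $\OPT=n+O(1)$.

\begin{lemma}\label{lem:arbitrary}
On the path instance, for any metric $\ell'$, there is a tour $T$ that is $\alpha$-approximate for $\ell'$ and has $\ell(T)\ge A(1)\OPT-O(\sqrt n)$.
\end{lemma}

\begin{proof}
Let $T^*=v_1\dots v_n$ be optimal for $\ell'$, and write $e_i=v_iv_{i+1}$ with cyclic indices. Let $h$ be the number of its edges that are not unit edges.

Suppose that $e_i$ and at least one of $e_{i-1},e_{i+1}$ are unit edges. \emph{Swap $i$} transposes $v_i$ and $v_{i+1}$. It replaces $e_{i-1},e_{i+1}$ by $v_{i-1}v_{i+1},v_iv_{i+2}$. Neither new edge is a unit edge. Indeed, suppose by symmetry that $e_{i+1}$ is a unit edge. Then the only unit neighbors of $v_{i+1}$ are $v_i$ and $v_{i+2}$, and these two are not unit neighbors of each other.

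The \emph{gain} of the swap is the increase in the number of non-unit edges. It equals the number of unit edges among $e_{i-1},e_{i+1}$. The swap increases the $\ell'$-length by at most $2\ell'(e_i)$, which we take as its cost. For all other $i$, let swap $i$ do nothing. At least $n-2h$ consecutive pairs of edges consist of two unit edges, so the gains sum to at least $2(n-2h)$.

Split the indices into $O(\sqrt n)$ intervals of length $O(\sqrt n)$, and discard the last three indices of each. In each interval there are five options: perform the swaps in one residue class modulo $4$, or do nothing. The chosen swaps are always at least four positions apart, so their effects add. Give each residue class probability $(\alpha-1)/2\le1/4$. The expected cost is at most $(\alpha-1)\ell'(T^*)$, and the expected gain is at least $(\alpha-1)(n-2h)-O(\sqrt n)$.

Observation~\ref{obs:round} now gives an $\alpha$-approximate tour whose number of non-unit edges is at least
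\[
  h+(\alpha-1)(n-2h)-O(\sqrt n)\ge(\alpha-1)n-O(\sqrt n).
\]
Each such edge has length at least $2\beta$, and $1+(\alpha-1)(2\beta-1)=A(1)$.
\end{proof}

The next lemma obtains the bound of Lemma~\ref{lem:invariant}, for $\alpha=3/2$, from Christofides' algorithm. It uses clusters of three and five vertices, which keeps the average cluster size at four and forces an expensive matching.

\begin{lemma}\label{lem:christofides}
Let $m=(3+\Lambda)/4$. There are arbitrarily large two-level instances with $\OPT=mn+O(1)$, in which every vertex lies on a unit edge, and on which Christofides' algorithm can return a tour of length at least $(3/2-\gamma/m)\OPT-O(1)$. The same execution is valid after a common constant is subtracted from all edge lengths.
\end{lemma}

\begin{proof}
Let $t$ be even. The clusters are
\[
  \{x_i,y_i,z_i\}\quad(0\le i\le t+1)
  \qquad\text{and}\qquad
  \{v_i,a_i,b_i,c_i,d_i\}\quad(1\le i\le t).
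\]
Those with $i\le t/2$ form the first half, so each half has $4t+3$ vertices. The edges $x_iz_i$, $a_ib_i$, $b_ic_i$, and $c_id_i$ have length $2\beta$. All other edges inside clusters have length $1$. The unit paths are $x_iy_iz_i$ and $b_iv_ic_ia_id_i$. By Observation~\ref{obs:instance}, $\OPT=t(6+2\Lambda)+O(1)=mn+O(1)$.

Take the following spanning tree and perfect matching.
\begin{center}
\begin{tabular}{lll}
\hline
 & inside clusters & between clusters\\
\hline
tree & $x_iy_i,\ y_iz_i,\ v_ia_i,\ v_ib_i,\ v_ic_i,\ a_id_i$ & the path $y_0v_1v_2\dots v_ty_{t+1}$, and all $a_iy_i$\\
matching & $x_iy_i,\ v_ib_i,\ a_ic_i$ & $z_0z_1$, and all $d_iz_{i+1}$\\
\hline
\end{tabular}
\end{center}
Both use only unit edges inside clusters, and each has exactly one far edge. The tree has $2t+1$ edges between clusters, the fewest possible, so it is a minimum spanning tree. Every vertex has odd degree in it. All $2t+2$ clusters and both halves have odd size, so every perfect matching has at least $t+1$ edges between clusters and at least one far edge. Our matching meets both bounds and is therefore minimum. Subtracting a constant from all lengths affects neither conclusion.

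We describe an Euler tour of the union, with the skipped visits in parentheses. It begins
\[
  z_0,\ (y_0),\ x_0,\ y_0,\quad v_1,\dots,v_t,\quad y_{t+1},\ x_{t+1},\ (y_{t+1}),\ z_{t+1}.
\]
For $i=t,t-1,\dots,1$, it continues
\[
  d_i,\ (a_i),\ c_i,\ (v_i),\ b_i,\ (v_i),\ a_i,\quad y_i,\ x_i,\ (y_i),\ z_i.
\]
It then returns to $z_0$. After shortcutting, each triple contributes $1+2\beta$ and each five-vertex cluster contributes $6\beta$. All $3t+2$ edges between clusters remain. The tour thus has length at least
\[
  t(1+8\beta+3\Lambda)=\frac32\,t(6+2\Lambda)-8\gamma t
  =\left(\frac32-\frac\gamma m\right)\OPT-O(1).\qedhere
\]
\end{proof}

\subsection{Balancing the answers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $\Lambda$ ranges over $[1,L]$, the value $m=(3+\Lambda)/4$ ranges over $[1,\kappa]$. Take the square instance for a maximizer $m$ in the definition of $F_{\alpha,\rho}$. Answer every call by Lemma~\ref{lem:max} or Lemma~\ref{lem:invariant}. Every tour received has length at least $\min\{A(m),B(m)\}\OPT-O(1)$, and we let $n\to\infty$. For the second statement, use the path instance and Lemmas~\ref{lem:max} and~\ref{lem:arbitrary}.
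\end{proof}

We now evaluate the bound for $\alpha=3/2$ and $\rho=4/5$. The functions $A(m)=3/2-\gamma/m$ and $B(m)=4/5+L/(5m)$ meet at $m^*=(10\gamma+2L)/7$, and
\[
  m^*-1=\frac{(2\beta-1)(5\beta-3)}{7\gamma},\qquad
  \kappa-m^*=\frac{(2\beta-1)(19-20\beta)}{28\gamma}.
\]
This explains the two breakpoints. We obtain
\begin{equation}\label{eq:evaluate}
  F_{3/2,\,4/5}(\beta)=
  \begin{cases}
    B(1)=\dfrac{4-3\beta}{5\gamma},&\beta\le\dfrac35,\\[8pt]
    A(m^*)=\dfrac{8\gamma^2+3\beta}{2(5\gamma^2+\beta)},&\dfrac35\le\beta\le\dfrac{19}{20},\\[8pt]
    A(\kappa)=\dfrac32-\dfrac{4\gamma^2}{3-2\beta},&\beta\ge\dfrac{19}{20}.
  \end{cases}
\end{equation}
So $F_{3/2,\,4/5}=F$. For $\beta>19/20$ we have $\kappa<m^*$, and hence $F(\beta)=A(\kappa)<A(m^*)=U(\beta)$. Theorem~\ref{thm:arbitrary} is the second statement of Theorem~\ref{thm:lower}, since $A(1)=\beta+1/2$ and $B(1)\le A(1)$ for $\beta\le3/5$.

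\begin{proof}[Proof of Theorem~\ref{thm:actual}]
Use the instances of Lemma~\ref{lem:christofides} for a maximizer $m$. The first step of~\cite{LSZ26} subtracts from each edge $\gamma$ times the sum of the shortest edge lengths at its two ends. Here this is the constant $2\gamma$, so the lemma applies. The second step submits nonnegative weights, so Lemma~\ref{lem:max} applies. Both tours can have length at least $F(\beta)\OPT-O(1)$.
\end{proof}

Better subroutines would not change the behavior near $\beta=1$. Fix $\alpha>1$ and $\rho<1$, and put $m=\min\{\kappa,(1-\rho)L/(\alpha-\rho)\}$. Then $B(m)\ge\alpha$, and $m=\Theta(1/\gamma)$ as $\beta\to1$. Invariant reweighting therefore always has ratio at least $\alpha-O((1-\beta)^2)$.

\section{An Optimal Invariant Algorithm}\label{sec:upper}

We keep the Max-TSP step of~\cite{LSZ26} and replace their shift by the largest one that leaves a metric. As in that paper, $\shortedge(v)$ and $\longedge(v)$ are the smallest and largest edge lengths at $v$, and $S=\sum_v\shortedge(v)$. We use their Observations~2.2 and~2.3:
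\begin{equation}\label{eq:known}
  \longedge(v)\le L\shortedge(v)\qquad\text{and}\qquad S\le\OPT.
\end{equation}
Define
\[
  g_v=\min\{\ell_{uv}+\ell_{vw}-\ell_{uw}:\ u,v,w\text{ distinct}\},\qquad G=\sum_vg_v.
\]
The number $g_v/2$ is the pendant length at $v$ in the split decomposition of Bandelt and Dress~\cite{BD92}.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Submit the metric $\ell'_{uv}=\ell_{uv}-(g_u+g_v)/2$, and receive $T_1$.
\item Submit the weights $w_{uv}=(\longedge(u)+\longedge(v))/2-\ell_{uv}$, and receive $T_2$.
\item Output the tour of smaller $\ell$-length.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Algorithm~1 is an invariant reweighting algorithm. Its ratio is at most $F_{\alpha,\rho}(\beta)$ if $\beta\ge13/14$ or $(\alpha-1)(5-4\beta)\ge3(1-\rho)$.
\end{theorem}

For $\alpha=3/2$ and $\rho=4/5$, the second condition reads $\beta\le19/20$, so one of the two always holds. Theorem~\ref{thm:main} thus follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and from~\eqref{eq:evaluate}. More generally, $F_{\alpha,\rho}(\beta)$ is the exact optimum for all $\beta$ whenever $3(\alpha-1)\ge7(1-\rho)$. This includes the improved metric ratio of~\cite{KKO21}.

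\subsection{The total service time}

Suppose that $\ell_{uv}=\ell'_{uv}+(s_u+s_v)/2$, where we think of $s_v$ as a service time. Then
\[
  \ell'_{uv}+\ell'_{vw}-\ell'_{uw}=\ell_{uv}+\ell_{vw}-\ell_{uw}-s_v.
\]
So $\ell'$ satisfies the triangle inequality exactly when $s_v\le g_v$ for all $v$. It is then also nonnegative, by adding two triangle inequalities. Thus $G$ is the largest total service time that can be split off from $\ell$.

For each $v$, fix two vertices $u,w$ attaining $g_v$, and call them the \emph{witnesses} of $v$. Put $r_v=g_v/(2\gamma)$. By~\eqref{eq:beta}, $g_v\ge\gamma(\ell_{uv}+\ell_{vw})$, that is,
\begin{equation}\label{eq:witness}
  \ell_{uv}+\ell_{vw}\le2r_v.
\end{equation}
In particular $G\ge2\gamma S$. When $S$ is small compared with $\OPT$, the next theorem is stronger.

\begin{theorem}\label{thm:service}
For $\beta\ge13/14$, every $\beta$-TSP instance satisfies
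\[
  G\ge\frac{2\gamma}{\kappa}\OPT=\frac{8(1-\beta)^2}{3-2\beta}\OPT.
\]
Equality holds on the square instance with $\Lambda=L$.
\end{theorem}

\begin{proof}
We have $L\ge13$ and $\kappa\ge4$. It suffices to build a closed walk through all vertices of length at most $\kappa\sum_vr_v$, since shortcutting turns it into a tour.

Draw an arc from every vertex to each of its witnesses. A \emph{sink} is a strongly connected component with no outgoing arc. A sink contains the witnesses of all its vertices, so it has at least three vertices. In each sink $K$ we will choose a path $P_K$ with at least one edge. If $z$ is its last vertex, its \emph{charge} is $\ell(P_K)+\longedge(z)$. Concatenating these paths cyclically gives a closed walk whose length is at most the total charge.

Every vertex has a directed path to some $P_K$. We can therefore add the remaining vertices one at a time, each by a \emph{detour} from a witness already on the walk to the vertex and back. By~\eqref{eq:witness}, the detour of $v$ costs at most $4r_v\le\kappa r_v$. This pays for all vertices outside the sinks. It remains to show, for each sink $K$, that its charge and the detours of its vertices sum to at most $\kappa\sum_{v\in K}r_v$.

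If $|K|\le4$, take a shortest Hamiltonian cycle on $K$, of length $C$. Delete its shortest edge $e$ to get $P_K$. No detours are needed in $K$, and by~\eqref{eq:known} the charge is at most
\begin{equation}\label{eq:charge}
  C-\ell(e)+L\ell(e)\le\left(1+\frac{L-1}{|K|}\right)C.
\end{equation}

\medskip\noindent\emph{Three vertices.}
The witnesses of each vertex are the other two, so $\sum_{v\in K}g_v=C$. Hence $\sum_{v\in K}r_v=C/(2\gamma)\ge7C$. The charge is at most $(2+L)C/3\le7\kappa C$, as required.

\medskip\noindent\emph{Four vertices.}
Let the cycle be $abcd$. As it is a shortest cycle, $\{ac,bd\}$ is a longest perfect matching on $K$. The inequality $\ell_{ac}+\ell_{bd}\ge\ell_{ad}+\ell_{bc}$ gives
\[
  \ell_{ab}+\ell_{ac}-\ell_{bc}\ge\ell_{ab}+\ell_{ad}-\ell_{bd}.
\]
In the same way, the pair $\{c,d\}$ is no better for $a$ than the pair $\{b,d\}$. The witnesses of $a$ lie in $K$, so
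\[
  g_a=\ell_{ab}+\ell_{ad}-\ell_{bd}\ge\gamma(\ell_{ab}+\ell_{ad}).
\]
Summing over the four vertices gives $\sum_{v\in K}r_v\ge C$. The bound in~\eqref{eq:charge} is exactly $\kappa C$.

\medskip\noindent\emph{At least five vertices.}
Let $P_K$ be a shortest arc of $K$, and let $\sigma$ be its length. The charge is at most $(1+L)\sigma$. Both arcs leaving any $v\in K$ have length at least $\sigma$. By~\eqref{eq:witness}, we have $r_v\ge\sigma$, and each of the two arcs has length at most $2r_v-\sigma$. The detour of $v$ therefore costs at most
\[
  4r_v-2\sigma=\kappa r_v-(\kappa-4)r_v-2\sigma\le\kappa r_v-(\kappa-2)\sigma.
\]
There are at least three detours in $K$, and each end of $P_K$ contributes at least $\kappa\sigma$ to $\kappa\sum_{v\in K}r_v$. So the cost of $K$ minus $\kappa\sum_{v\in K}r_v$ is at most
\[
  \bigl(1+L-2\kappa-3(\kappa-2)\bigr)\sigma=\frac{13-L}{4}\,\sigma\le0.
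\]
This proves the inequality.

On the square instance with $\Lambda=L$, we have $\OPT=\kappa n$. The two sides at a vertex $v$ show that $g_v\le2-2\beta=2\gamma$. Hence $G\le2\gamma\OPT/\kappa$.
\end{proof}

\subsection{The guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We saw that $\ell'$ is a metric. It is invariant because every permutation that preserves $\ell$ preserves $g$. The weights $w$ are nonnegative, and both $\ell'$ and $w$ can be computed in time $O(n^3)$.

Every tour satisfies $\ell'(T)=\ell(T)-G$ and $w(T)=\sum_v\longedge(v)-\ell(T)$. As in~\cite{LSZ26}, these identities and~\eqref{eq:known} give
\[
  \ell(T_1)\le\alpha\OPT-(\alpha-1)G,\qquad
  \ell(T_2)\le\rho\OPT+(1-\rho)LS.
\]
Put $m=\OPT/S\ge1$. Since $G\ge2\gamma S$, the output has length at most $\min\{A(m),B(m)\}\OPT$. This settles the case $m\le\kappa$.

Now let $m>\kappa$. Then $\ell(T_2)\le B(\kappa)\OPT$. A direct calculation gives
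\[
  A(\kappa)-B(\kappa)=\frac{2\beta-1}{4\gamma}\Bigl((\alpha-1)(5-4\beta)-3(1-\rho)\Bigr).
\]
Under the second hypothesis, $B(\kappa)\le A(\kappa)$. Under the first, Theorem~\ref{thm:service} gives $\ell(T_1)\le A(\kappa)\OPT$. In either case, the output has length at most $\min\{A(\kappa),B(\kappa)\}\OPT\le F_{\alpha,\rho}(\beta)\OPT$.
\end{proof}

The lower bound $F_{\alpha,\rho}(\beta)$ also holds if the algorithm may submit any metric of the form $\ell_{uv}-(s_u+s_v)/2$, invariant or not. Under such a metric, the length of every tour exceeds its length in Step~1 by the same constant $G-\sum_vs_v\ge0$. An $\alpha$-approximate tour for the invariant metric of Step~1 is thus a valid answer, and Lemma~\ref{lem:invariant} supplies a bad one.

\section{Integrality Gap}\label{sec:lp}

The subtour LP minimizes $\sum_e\ell_ex_e$ over $x\ge0$, subject to $x(\delta(v))=2$ for every vertex $v$ and $x(\delta(W))\ge2$ for every nonempty proper subset $W$ of $V$. Here $\delta(W)$ is the set of edges leaving $W$.

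We use the standard graph behind the $4/3$ lower bound for metric TSP (see~\cite{BB08}), but give it new lengths. Lengths in $\{1,2\beta\}$ treat all non-adjacent pairs alike. We instead let the length keep growing with the graph distance.

\begin{observation}\label{obs:concave}
Let $\dist$ be the shortest-path metric of a connected unweighted graph, and put $\varphi(y)=(L-1)(1-\beta^y)$. Then the lengths $\ell_{uv}=1+\varphi(\dist(u,v)-1)$ satisfy~\eqref{eq:beta}.
\end{observation}

\begin{proof}
The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it is subadditive. From $\beta(1+L)=L$ we get $1+\varphi(y+1)=\beta(2+\varphi(y))$. If $\dist(u,v)=a+1$ and $\dist(v,w)=b+1$, then
\[
  \ell_{uw}\le1+\varphi(a+b+1)=\beta\bigl(2+\varphi(a+b)\bigr)
  \le\beta\bigl(2+\varphi(a)+\varphi(b)\bigr)=\beta(\ell_{uv}+\ell_{vw}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
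Let $k=j+1\ge2$. Join two triangles by three vertex-disjoint paths with $k$ edges each. This graph has $n=3k+3=3j+6$ vertices. Use the lengths of Observation~\ref{obs:concave}.

Put $x_e=1$ on path edges and $x_e=1/2$ on triangle edges. The degree constraints hold. A cut gets value $1$ from each triangle that it splits. If it splits exactly one triangle, it also cuts a path. If it splits neither, it cuts all three paths or cuts one path twice. So $x$ is feasible, and its value is $n$.

We claim that every closed walk through all vertices of the graph has at least $4k+2=n+j$ edges. Along each of the three paths, the walk uses all edges with multiplicities of the same parity, so we call the path odd or even. The walk crosses the cut around a triangle an even number of times, so zero or two paths are odd. Each path has at most one unused edge. Call a path \emph{broken} if it has one, and let $b$ be the number of broken paths.

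An odd path contributes at least $k$ edges, an unbroken even path at least $2k$, and a broken path at least $2k-2$. The used path edges split the vertex set into $3+b$ components, so the walk uses at least $2+b$ triangle edges. There are three cases.
\begin{itemize}
\item If no path is odd, the total is at least $6k-2b+(2+b)\ge6k-1\ge4k+2$.
\item If two paths are odd and $b=0$, the total is at least $4k+2$.
\item If two paths are odd and $b=1$, every triangle vertex lies on a used triangle edge. For the ends of the odd paths this follows from parity, and for the ends of the broken path from connectivity. Each triangle then contributes at least two edges, and the total is at least $(4k-2)+4$.
\end{itemize}
This proves the claim.

Hence every tour $T$ satisfies $\sum_{uv\in T}(\dist(u,v)-1)\ge j$. Since $\varphi$ is increasing and subadditive, $\ell(T)\ge n+\varphi(j)$. Finally, $\varphi(j)=(2\beta-1)(1+\beta+\dots+\beta^{j-1})$.
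\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
For the first bound, take $j=2$ and note that $(1+\beta)/12>1/8$.

For the second, take $j=3$. The first branch of $U$ is $B(1)\le B(m^*)=A(m^*)$, because $m^*\le1$ on that branch. So for all $\beta$,
\[
  U(\beta)-1\le A(m^*)-1=\frac{(2\beta-1)(1+\gamma)}{2(5\gamma^2+\beta)}.
\]
It suffices to check that $8(1+\beta+\beta^2)(5\gamma^2+\beta)>15(1+\gamma)$. The difference of the two sides is
\[
  40\gamma^4-128\gamma^3+152\gamma^2-63\gamma+9
  =\frac85\left(5\gamma^2-8\gamma+2\right)^2+\frac15\left(88\gamma^2-59\gamma+13\right).
\]
The last quadratic has negative discriminant, so the difference is positive.

For the third, take $j=\lceil2/\sqrt\gamma\,\rceil$. Since $\beta^i\ge1-i\gamma$,
\[
  \Gamma(\beta)-1\ge\frac13(1-2\gamma)\left(1-\frac{(j-1)\gamma}{2}\right)\left(1-\frac2{j+2}\right)
  \ge\frac13\left(1-2\gamma-2\sqrt\gamma\right).\qedhere
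\]
\end{proof}

We do not know whether Theorem~\ref{thm:lp} is close to tight, and in particular whether $\Gamma(\beta)=4/3-\Theta(\sqrt{1-\beta})$ as $\beta\to1$.

\end{document}
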